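# On the Decidability of Bounded Generation in Generative SPARQL

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative SPARQL lets a query feed the output of a language model back into its prompts. Its semantics assumes that this process produces only finitely many values. We ask whether the assumption can be checked from the query, when all that is known about the model is that some constant bounds the number of outputs per call. For Datalog with generative atoms, we show that the problem is decidable under linear recursion, with any number of placeholders per prompt, although it is undecidable for each fixed value of the constant. With two recursive atoms per rule it is undecidable: no algorithm separates the programs that terminate for all such models from those that diverge for a single-valued model. Under exact matching and least-fixpoint semantics, both results carry over to generative SPARQL. Termination is decidable if no join has `GenOp` on both sides and no `GenOp` lies in the right operand of `Minus`, `Diff` or `Opt`. It is undecidable for positive patterns with unrestricted joins.

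## 1 Introduction

A SPARQL graph pattern is matched against a finite RDF graph, and the values in its answers come from that graph (Pérez, Arenas and Gutierrez 2009). Thapa and Staab (2026) extend the algebra with an operator `GenOp` that fills a prompt template with bound values, calls a language model, and binds the results. Results may enter further prompts, so evaluation becomes a fixpoint iteration that can invent values.

Their termination and complexity results rest on *bounded generation*: the iteration is assumed to produce finitely many values. The complexity results also assume a constant limit on the number of results of one call, which we call the *fan-out*. A deployment can enforce a fan-out through its decoding and parsing settings. Bounded generation depends on how the query reuses results. Capping the length of values forces it, but the iteration may then run until it exhausts the strings of that length. We impose no such cap. Thapa and Staab list the relaxation of bounded generation, a Datalog-style extension, and its decidable fragments as future work.

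We study the corresponding static question: *is the result of a query finite for every model of bounded fan-out?* A positive answer remains valid when the model is replaced or the number of samples is raised. The usual undecidability proofs do not apply here, because they need two calls on one prompt to return the same value. Conditions designed for arbitrary finite-valued sources do not settle the question either, as the next example shows.

**Example 1.** Let $\mathit{next}(x;y)$ mean that $y$ is returned for "Suggest a stop after $x$". Let $\mathit{mentions}(z;y)$ mean that $y$ is returned for "List the cities in a guide to $z$". Consider the rules

$$
\begin{aligned}
&\mathit{route}(\mathtt{Paris},z).\\
&\mathit{route}(y,z)\leftarrow \mathit{route}(x,z),\ \mathit{next}(x;y),\ \mathit{mentions}(z;y).\\
&\mathit{trip}(z)\leftarrow \mathit{route}(z,z).
\end{aligned}
$$

If the fan-out is $K$, a route to $z$ visits at most $K$ distinct cities after Paris. Hence $z$ lies within $K$ steps of Paris, and $\mathit{trip}$ is finite. Now number the cities $0=\mathtt{Paris},1,2,\dots$, let $\mathit{next}$ return $i+1$ on $i$, and let $\mathit{mentions}$ return $1,\dots,n$ on $n$. Every call returns a finite set, but $\mathit{trip}$ is infinite. Finiteness thus depends on a count made across an unbounded number of rule applications.

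**We prove three results.** (i) For linear Datalog with generative atoms, finiteness in all models of bounded fan-out is decidable (Theorem 1). The test is exact and allows constants, inequalities and any number of placeholders. (ii) With two recursive atoms per rule the problem is undecidable, even if prompts are issued only on values already derived and the diverging model is single-valued (Theorem 2). (iii) Under exact matching and least-fixpoint semantics, termination of a generative SPARQL pattern on a given graph is decidable for a linear fragment and undecidable for the positive fragment (Theorem 3).

## 2 Related Work

Thapa and Staab (2026) define `GenOp` and its fixpoint semantics, and Wu et al. (2026) develop a generative extension of SPARQL for incomplete knowledge graphs. Thapa and Staab observe that unbounded generation can simulate the chase. Chase termination is undecidable in general (Gogacz and Marcinkowski 2014), and decidable for the oblivious and semi-oblivious chase with guarded rules (Calautti, Gottlob and Pieris 2015). These results concern generators that return fresh values. We quantify over all generators of bounded fan-out.

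The closest earlier work concerns Datalog over infinite relations with *finiteness constraints* (Ramakrishnan, Bancilhon and Silberschatz 1987). Sagiv and Vardi (1989) decide safety under these constraints for monadic programs, and Kifer (1998) decides a sufficient condition for all programs. Further sufficient conditions are used for external atoms in answer set programming (Calimeri, Cozza and Ianni 2007; Eiter et al. 2016). Finiteness constraints allow the fan-out to be finite but unbounded. By Example 1 this is a different problem, and we do not address it. Sagiv and Vardi also prove safety undecidable under functional dependencies, which express fan-out one. Our constraints are numerical dependencies (Grant and Minker 1985) with an unspecified constant. We know of no earlier decidability or undecidability result for safety under them.

Our decision procedure ends with Hashiguchi's (1982) theorem on distance automata; see Bojańczyk (2015) for a short proof. Blumensath, Otto and Weyer (2009) used that theorem to decide boundedness of recursion on words. Our decomposition of derivations is in the spirit of Simon's (1990) factorization forests. The undecidability proof borrows the budget construction for reset nets and lossy counter machines (Dufourd, Finkel and Schnoebelen 1998; Mayr 2003). Its use of a timer against an unknown initial value follows an idea for one-counter nets (Almagor et al. 2020).

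## 3 Syntax and Semantics

Fix a countably infinite set $\mathbb D$ of terms. A *generative program* $\Pi$ is a finite set of Datalog rules. Besides intensional atoms, a body may contain inequalities $s\neq t$ and *generative atoms* $g(\bar s;\bar t)$, with inputs $\bar s$ and outputs $\bar t$. Arguments are variables or constants from $\mathbb D$.

**Definition 1.** A *model* assigns a relation over $\mathbb D$ to each generator $g$. A *prompt* is a generator together with an input tuple. The model has *fan-out* $K$ if every prompt has at most $K$ output tuples. It has *bounded fan-out* if it has fan-out $K$ for some $K$.

Intensional predicates have their least-fixpoint meaning, with variables ranging over $\mathbb D$. A given RDF graph can be listed as facts. An arbitrary finite graph can be represented by a generator without inputs.

**Definition 2.** A predicate is *safe* if it is finite in every model of bounded fan-out. A program has *bounded generation* if all its intensional predicates are safe.

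**Definition 3.** A program is *linear* if each rule has at most one body atom that is mutually recursive with its head. It is *executable* if, in each rule, every variable occurs in an intensional body atom or as an output, and every input variable occurs in an intensional body atom.

In a model of bounded fan-out, each round of bottom-up evaluation of an executable program makes finitely many calls and derives finitely many facts. For these programs, bounded generation says exactly that evaluation always terminates.

It matters that $K$ is not fixed. The following is a variant of the result of Sagiv and Vardi on functional dependencies.

**Proposition 1.** *For each fixed $K\ge1$, it is undecidable whether all predicates of a linear program are finite in every model of fan-out $K$.*

*Proof.* Let $K=1$, and take a two-counter machine with initial state $\ell_0$. Use the fact $C_{\ell_0}(o,o)$. Translate an increment, a zero test and a decrement of the first counter into

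$$
\begin{aligned}
C_{\ell'}(x',y)&\leftarrow C_\ell(x,y),\ s(x;x'),\ p(x';x),\\
C_{\ell'}(o,y)&\leftarrow C_\ell(o,y),\\
C_{\ell'}(x',y)&\leftarrow C_\ell(x,y),\ x\ne o,\ p(x;x'),
\end{aligned}
$$

and treat the second counter symmetrically. Put $a_0=o$ and $a_{j+1}=s(a_j)$, for as long as this is defined and $p(a_{j+1})=a_j$. All derived values lie in this sequence. If it has infinitely many values, as it does in some model, then they are distinct and the facts are exactly the reachable configurations. Finiteness of the set of reachable configurations is undecidable, since deciding it would decide halting (Minsky 1967).

For $K>1$, take new constants $e_1,\dots,e_{K-1}$ and add $g(x;e_i)$ and $y\ne e_i$, for all $i$, beside each atom $g(x;y)$. At most one value of $y$ then remains for each $x$. ∎

## 4 Linear Programs

Fix a linear program $\Pi$ and a predicate $q$. We may take $q$ to be unary, by collecting its columns in a new predicate.

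We may also assume that each rule has at most one intensional body atom (cf. Afrati, Gergatsoulis and Toni 2003). To obtain this form, keep the pending intensional atoms on a stack and always expand the top one, placing a recursive body atom below the other body atoms. The stack has bounded height, so finitely many new predicates represent its contents.

### 4.1 Expansions and Foldings

**Definition 4.** A *node* is a rule instance, obtained by substituting variables or constants for variables, that contains no inequality $s\ne s$. A *segment* is a nonempty sequence of nodes such that:

1. the head of each node after the first is the intensional body atom of its predecessor;
2. each variable of a node that is not in its head occurs in no earlier node.

An *expansion* is a segment whose first head is $q(x)$, for a variable $x$, and whose last node has no intensional body atom.

The *vertices* of a segment are its variables and one vertex $\bot$, which counts as occurring in every node. Each vertex occurs in consecutive nodes. Let $w$ bound the number of vertices in a node.

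Each atom $g(\bar s;\bar t)$ contributes *arcs* $\bar s\to t_j$, one per output. In an arc, every constant is replaced by $\bot$, and an empty input tuple is replaced by $(\bot)$.

A segment with $m$ nodes has *interfaces* $I_0,\dots,I_m$. The set $I_0$ consists of $\bot$ and the variables of the first head. For $k\ge 1$, the set $I_k$ consists of $\bot$ and the variables of the intensional body atom of node $k$, if there is one. The *ports* are the vertices of $I_0\cup I_m$. The other interfaces are *inner*.

**Definition 5.** A *height function* is a map $\lambda$ from vertices to $\mathbb N^d$ such that, for every arc $\bar s\to y$ and coordinate $j$,
$$\lambda_j(y)\le 1+\max_{s\in\bar s}\lambda_j(s).$$
A *$K$-folding* is a map $f$ from vertices to a set of labels such that, for every tuple $\bar a$ of labels,
$$\big|\{f(y): \bar s\to y \text{ is an arc and } f(\bar s)=\bar a\}\big|\le K.$$
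It *carries* $\lambda$ if $f(v)$ determines $\lambda(v)$.

A folding describes which variables receive the same term in a model. A height function that vanishes at $\bot$ gives a lower bound on the number of successive calls needed to reach a term.

**Lemma 1.** *The predicate $q$ is unsafe iff there is a $K$ such that, for arbitrarily large $n$, some expansion has a $K$-folding carrying a height function $\lambda$ into $\mathbb N$ with $\lambda(\bot)=0$ and $\lambda(x)=n$.*

Proofs of the lemmas in this section are in Appendix A.

### 4.2 Certificates

We replace foldings by a condition that does not mention $K$. Put $H=2w^2$ and $\kappa=2+2w^3$.

**Definition 6.** Let $\lambda$ be a height function on a segment $u$. The pair $(u,\lambda)$ is *$(h,n)$-tame* if $u$ is a single node, or if $h>0$ and there are a split $u=u_1\cdots u_N$, with $N\geq 1$, and a height function $\rho$ from the vertices of $u$ to $\{0,\dots,n\}$ such that:

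- **(T1)** $\rho$ is $0$ or $n$ on every port of every $u_i$, and $0$ on every vertex that occurs in more than two of the $u_i$;
- **(T2)** each coordinate of $\lambda$ takes at most $\kappa$ values on $\{v:\rho(v)<n\}$;
- **(T3)** each pair $(u_i,(\lambda,\rho))$ is $(h-1,n)$-tame.

An *$n$-certificate* is an $(H,n)$-tame pair $(u,\lambda)$, where $u$ is an expansion, $\lambda$ maps into $\{0,\dots,n\}$, $\lambda(\bot)=0$ and $\lambda(x)=n$.

The function $\rho$ measures distance from the vertices shared by many parts. Only a bounded number of terms lie near those vertices, so $\lambda$ cannot vary much there. Far from them, a model has had enough calls to distinguish the parts and can give each part its own terms.

**Lemma 2.** *If $q$ is unsafe, then an $n$-certificate exists for every $n\ge1$.*

**Lemma 3.** *If $n$-certificates exist for arbitrarily large $n$, then $q$ is unsafe.*

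The proof of Lemma 3 does not fold the given expansion. It first replaces the parts by copies of boundedly many segments, chosen so that $\rho$ rises above the number of parts.

### 4.3 Decision Procedure

A *distance automaton* is a nondeterministic finite automaton whose transitions cost $0$ or $1$. It assigns to a word the least cost of an accepting run, or $\infty$ if there is none. It is decidable whether this function is bounded on a given regular language (Hashiguchi 1982). We also use the effective translation of monadic second-order logic (MSO) on finite words into automata (Büchi 1960).

**Theorem 1.** *It is decidable whether a predicate of a linear generative program is safe. Hence bounded generation is decidable for linear programs.*

*Proof.* By Lemmas 2 and 3, we must decide whether $n$-certificates exist for arbitrarily large $n$. Write an expansion as a word with one letter per node, reusing $2w$ variable names. An *annotation* adds a bounded amount of information to each letter, recording the following.

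1. A hierarchy of splits, of height at most $H$, that ends in single nodes. It gives one unknown function $\lambda$ for the expansion and one unknown function $\rho$ for each split.
2. For each unknown, some vertices marked *low*, some marked *high*, and a chosen input of each arc.
3. For each split and each unknown introduced above it, including $\lambda$, a partition into at most $\kappa$ classes of the vertices of the split segment that are not high for the split's own unknown.

We require that $\bot$ is low and $x$ is high for $\lambda$. We also require (T1), with low and high in place of $0$ and $n$. These conditions are MSO-definable, so the annotated expansions form a regular language.

For each unknown, form a digraph on the vertices of its segment. It has an edge of length $1$ from the chosen input of each arc to its output. It has edges of length $0$ between any two vertices in one class for this unknown. The *value* of the annotation is the least length of a path from a low vertex to a high vertex in any of these digraphs, or $\infty$ if there is none.

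An $n$-certificate gives an annotation of value at least $n$: mark the values $0$ and $n$, choose inputs of maximal height, and form the classes by height. Conversely, suppose the value is at least $n$. Define each unknown as the distance from its low vertices, truncated at $n$. The resulting height functions are $0$ on low vertices, $n$ on high vertices and constant on classes. They form an $n$-certificate.

Let $\nu$ be the least size of a set $X$ of nodes such that some low-to-high path takes all its edges of length $1$ from arcs of nodes in $X$. The value lies between $\nu$ and $w\nu$. The condition on $X$ is MSO-definable. An automaton that guesses $X$, pays $1$ per element and checks the condition is a distance automaton for $\nu$. Thus $q$ is safe iff this automaton is bounded on the annotated expansions, which is decidable. ∎

## 5 Nonlinear Programs

With two recursive atoms, the counting argument of Example 1 can be nested to unbounded depth. We use it to store a counter in the iterated logarithm of a distance, a scale on which the unknown fan-out has little effect. Proofs of the lemmas in this section are in Appendix B.

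### 5.1 Two Operators on Distances

Take generators $f_1,f_2$ with one input and one output, and the rules $E(x,y)\leftarrow f_i(x;y)$. A bold variable $\mathbf x$ denotes a pair $(a,b)$, and $|\mathbf x|$ is the distance from $a$ to $b$ in the digraph $E$.

Write $\mathrm{along}(a,b;\,y:\varphi)$ for "there is a walk from $a$ to $b$ all of whose vertices $y$ satisfy $\varphi$". For an existentially quantified conjunction $\varphi$, this is defined by
$$\mathrm{along}(b,b)\leftarrow\varphi(b),\qquad \mathrm{along}(a,b)\leftarrow\varphi(a),\ E(a,a'),\ \mathrm{along}(a',b).$$
The other free variables of $\varphi$ are carried as extra arguments.

Let $P$ be a predicate with a distinguished pair of arguments. Define

$$
\begin{aligned}
P^{\downarrow}(a,b)&\leftarrow \mathrm{along}(a,b;\,y:P(v,y)),\\[1mm]
P^{\uparrow}(a,b)&\leftarrow L(a,a,b),\\
L(b,s,e)&\leftarrow P(s,e), &&(1)\\
L(p,s,e)&\leftarrow E(p,p'),\ W(p',v,z,s,e), &&(2)\\
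W(p,v,z,e,e)&\leftarrow L(p,v,z), &&(3)\\
W(p,v,z,s,e)&\leftarrow E(s,s'),\ \mathrm{along}\big(a,b;\,y:\exists z'\,[E(z',z),\,E(z',y),\,W(p,v,z',s',e)]\big). &&(4)
\end{aligned}
$$

Here $L$ and $W$ are new predicates that also carry $a,b$ unchanged. All these predicates carry the remaining arguments of $P$ unchanged.

**Lemma 4.** *Suppose $E$ has out-degree at most $K$, where $K\ge2$. Put $t_0=K^{2K+2}$ and $t_{i+1}=K^{t_i+1}$.*

*(a) Every derivation of $P^\downarrow(\mathbf x)$ with $|\mathbf x|\ge t_{i+1}$ contains a fact $P(\mathbf x')$ with $|\mathbf x'|\ge t_i$.*

*(b) Every derivation of $P^\uparrow(\mathbf x)$ with $|\mathbf x|\ge t_{i}$ contains a fact $P(\mathbf x')$ with $|\mathbf x'|\ge t_{i+1}$.*

*In both cases the remaining arguments are unchanged.*

One single-valued model nearly attains these bounds. The terms of the *pair model* are $o=\sigma_0,\sigma_1,\dots$ and all nested pairs built from them. Both $f_1$ and $f_2$ send $\sigma_n$ to $\sigma_{n+1}$, and $f_i$ sends a pair to its $i$-th component.

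**Lemma 5.** *In the pair model, the following hold for every $T\in\mathbb N$ and fixed remaining arguments.*

*(a) If $P(\mathbf x')$ holds whenever $|\mathbf x'|\le\lceil\log_2(T+1)\rceil$, then $P^\downarrow(\mathbf x)$ holds whenever $|\mathbf x|\le T$.*

*(b) If $P(\mathbf x')$ holds whenever $|\mathbf x'|\le 2^{T^2}$, then $P^\uparrow(\mathbf x)$ holds whenever $|\mathbf x|\le T$.*

*If both distance bounds are at most $D\geq 1$, the operator adds $O(D^3)$ to the height of the derivations.*

### 5.2 Simulating a Counter Machine

From a two-counter machine $\mathcal C$, build a *token machine* with four counters, initially zero: a reservoir (counter 1), two work counters and a junk counter. Apart from a stop state, it has two kinds of instruction.

- A *test* from $i$ to $j\ne i$ goes to $\ell'$ if counter $i$ is zero. Otherwise it moves one token from $i$ to $j$ and goes to $\ell''$.
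- A *creation* adds one token to the reservoir and returns to the initial state $\ell_0$, starting a new *round*.

A round first moves all tokens to the reservoir. It then simulates $\mathcal C$ from its initial configuration. Before each simulated step it moves one token from the reservoir to junk. Increments take a token from the reservoir, and decrements send one to junk. If the reservoir is found empty, a creation follows. If $\mathcal C$ halts, the token machine stops.

Put $\mathrm{tow}(0)=1$ and $\mathrm{tow}(c+1)=2^{\mathrm{tow}(c)}$. Let $\mathit{Near}(\mathbf x)$ express $|\mathbf x|\le\mathrm{tow}(20)$ by nonrecursive rules. An arrow attached to an argument means that the corresponding operator is applied at that pair, and an exponent counts applications. The program has the rules

$$
\begin{aligned}
\mathit{Start}(\mathbf x)&\leftarrow \mathit{Near}(\mathbf x),\\
\mathit{Start}(\mathbf x)&\leftarrow \mathit{Run}_{\ell_0}(\mathbf x;\mathbf x;\mathbf x,\mathbf x,\mathbf x,\mathbf x),\\
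\mathit{Run}_\ell(\mathbf x;\mathbf t;\bar{\mathbf r})&\leftarrow \mathit{Near}(\mathbf t)\qquad\text{for every state }\ell,
\end{aligned}
$$

where $\bar{\mathbf r}=(\mathbf r_1,\dots,\mathbf r_4)$. A test at $\ell$ contributes (5) and (6), and a creation contributes (7):

$$
\begin{aligned}
\mathit{Run}_\ell(\mathbf x;\mathbf t;\bar{\mathbf r})&\leftarrow \mathit{Run}_{\ell'}(\mathbf x;\mathbf t{\downarrow}^4;\bar{\mathbf r}[\mathbf r_i:=\mathbf x]), &&(5)\\
\mathit{Run}_\ell(\mathbf x;\mathbf t;\bar{\mathbf r})&\leftarrow \mathit{Start}(\mathbf r_i),\ \mathit{Run}_{\ell''}(\mathbf x;\mathbf t{\downarrow}^4;\bar{\mathbf r}[\mathbf r_i{\uparrow}^2,\mathbf r_j{\downarrow}^2]), &&(6)\\
\mathit{Run}_\ell(\mathbf x;\mathbf t;\bar{\mathbf r})&\leftarrow \mathit{Run}_{\ell_0}(\mathbf x;\mathbf x;\bar{\mathbf r}[\mathbf r_1{\downarrow}^2]). &&(7)
\end{aligned}
$$

Brackets list the components that change. Each token in counter $j$ places $\mathbf r_j$ two logarithms below the reference pair $\mathbf x$. The pair $\mathbf t$ is a timer for the current round.

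**Lemma 6.** *If $\mathcal C$ halts, then in each model of bounded fan-out the distances $|\mathbf x|$ with $\mathit{Start}(\mathbf x)$ have a finite upper bound.*

**Lemma 7.** *If $\mathcal C$ does not halt, then in the pair model every $\mathbf x$ with $|\mathbf x|\le \mathrm{tow}(c)$ satisfies $\mathit{Start}(\mathbf x)$, by a derivation of size $O(\mathrm{tow}(c+3))$. The implied constant is absolute.*

### 5.3 Undecidability

**Theorem 2.** *From a two-counter machine $\mathcal C$ one can compute an executable program, without inequalities and with at most two intensional atoms per body, such that:*

1. *if $\mathcal C$ halts, the program has bounded generation;*
2. *if $\mathcal C$ does not halt, some predicate is infinite in a model of fan-out $1$.*

*Hence no algorithm separates these two properties, and bounded generation is undecidable.*

*Proof.* Add the rule $\mathit{Gate}(\mathbf x)\leftarrow\mathit{Start}(\mathbf x{\downarrow}^5)$. Suppose first that $\mathcal C$ does not halt. By Lemmas 5 and 7, every fact $\mathit{Gate}(o,\sigma_n)$ holds in the pair model. We bound the size of its derivation. For $j\ge1$,
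$$\lceil\log_2(\mathrm{tow}(j)+2)\rceil\le \mathrm{tow}(j-1)+1.\tag{8}$$
For large $n$, choose $c$ with $\mathrm{tow}(c+3)<n\le\mathrm{tow}(c+4)$. By (8), five uses of Lemma 5(a) reduce the distance bound $n$ to at most $\mathrm{tow}(c)$. Each use multiplies the number of facts to be derived by at most $n+1$. Lemma 7 therefore gives a derivation of size $O(n^6)$. So there is an absolute constant $d$ such that, for all $n\ge1$, some derivation of $\mathit{Gate}(o,\sigma_n)$ uses at most $(n+1)^d$ terms.

Now, for arbitrary $\mathcal C$, add an atom $\mathit{Work}(v)$ for every variable $v$ of every rule so far. With a new generator $h$, add

$$
\begin{aligned}
&\mathit{Chain}(o),\qquad \mathit{Chain}(y)\leftarrow f_1(o;y),\\
&\mathit{Chain}(y)\leftarrow \mathit{Chain}(x),\ \mathit{Gate}(o,x),\ f_1(x;y),\\
&\mathit{Work}(z)\leftarrow \mathit{Chain}(x_0),\dots,\mathit{Chain}(x_d),\ h(x_0,\dots,x_d;z).
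\end{aligned}
$$

The program is executable.

Suppose $\mathcal C$ halts, and fix a model of bounded fan-out. The added atoms only remove derivations of $\mathit{Gate}$. By Lemmas 4(a) and 6, every $x$ with $\mathit{Gate}(o,x)$ lies within a fixed distance of $o$ in the digraph of $f_1,f_2$. Thus $\mathit{Chain}$ is finite, and so are $\mathit{Work}$ and all other predicates.

Suppose $\mathcal C$ does not halt. Extend the pair model by a function $h$ such that, for each $n\ge1$, the map $h(\sigma_n,\cdot)$ on $\{\sigma_0,\dots,\sigma_n\}^d$ lists all terms in the chosen derivation of $\mathit{Gate}(o,\sigma_n)$. Once $\sigma_0,\dots,\sigma_n$ are in $\mathit{Chain}$, these terms are in $\mathit{Work}$, and $\sigma_{n+1}$ enters $\mathit{Chain}$. Hence $\mathit{Chain}$ is infinite.

Finally, repeatedly replace two intensional atoms of a longer body by a new predicate for their conjunction, keeping all their variables. This preserves executability and both properties. ∎

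## 6 Generative SPARQL Patterns

We use the least-fixpoint semantics of Thapa and Staab. For a pattern $\mathcal P$ and a graph $\mathcal G$, the operator $\Phi_{\mathcal P}(S)$ evaluates $\mathcal P$ once. Each `GenOp` takes the mappings in $S$ that bind its placeholders and extends them by all compatible model outputs. The instance *terminates* if the sequence $\Phi^n_{\mathcal P}(\varnothing)$ stabilizes.

We assume *exact matching*: terms are identified with their strings, and compatibility is equality. We also assume that a prompt string determines its template and placeholder values. Each template and model specifier is then a generator. For the patterns below, $\Phi_{\mathcal P}$ is monotone and each iterate is finite. Termination is therefore equivalent to finiteness of the least fixpoint.

**Definition 7.** A pattern is *linear* if no `Join` contains `GenOp` in both operands, and no `Minus`, `Diff` or `Opt` contains `GenOp` in its right operand. It is *positive* if it uses only basic graph patterns, `GenOp`, `Join`, `Union`, `Proj` and equality filters.

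**Theorem 3.** *Under this semantics, consider whether a given instance $(\mathcal P,\mathcal G)$ terminates in every model of bounded fan-out. The problem is decidable for linear patterns and undecidable for positive patterns.*

*Proof. Linear patterns.* Evaluate the subpatterns without `GenOp` over $\mathcal G$. For each remaining subpattern $\mathcal Q$ and set $D$ of variables, use a predicate $[\mathcal Q]_D$ for its mappings with domain $D$. A `GenOp` $g$ with placeholders $X$ and outputs $Y$ gives the rules
$$[g]_{D\cup Y}\leftarrow[\mathcal P]_D,\ g(X;Y)\qquad(D\supseteq X).$$
The intensional atom is omitted if a `GenOp` without placeholders is taken to ignore $S$. A union gives copying rules and facts.

Every other operator has just one operand containing `GenOp`, and acts on its mappings one at a time. The action depends only on the domain of the mapping and on the equalities among its values and the terms of $\mathcal P$ and $\mathcal G$. Each of these finitely many cases is expressed by rules with one intensional atom, constants and inequalities. The program is linear, so Theorem 1 decides whether all $[\mathcal P]_D$ are safe.

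*Positive patterns.* Rewrite the program of Theorem 2 so that $o$ occurs only in a fact $O(o)$, and generative atoms occur only in rules $B(\bar x,y)\leftarrow A(\bar x),g(\bar x;y)$. Here $A$ collects the input values supplied by the intensional atoms of the original rule. Both properties in Theorem 2 are preserved.

Let $\mathcal G$ contain a triple $(n,\mathtt{:is},n)$ for $n=o$ and for each predicate or rule name $n$. Let $\mathrm{Tag}(n)$ be the pattern $\{?\mathit{tag}\ \mathtt{:is}\ n\}$. Store a fact of $p$ as a mapping with tag $p$ and variables $x_1,x_2,\dots$. Store a valuation of a rule $r$ as a mapping with tag $r$ and variables $u_1,u_2,\dots$. With a new template $\mathit{copy}$, put
$$\mathrm{Copy}(n,v,v')=\mathrm{Tag}(n)\ \mathtt{Join}\ \mathtt{Filter}_{v=v'}\big(\mathtt{GenOp}(\mathit{copy}(v),v')\big).$$
This pattern may fail to copy a value, but it never changes one. Let $\mathcal P$ be the union of the following patterns.

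- A basic graph pattern that produces the stored fact $O(o)$.
- For each rule $r$ with only intensional body atoms, the join of $\mathrm{Tag}(r)$ with one pattern per body atom $p(u_{j_1},\dots,u_{j_k})$. That pattern joins all $\mathrm{Copy}(p,x_i,u_{j_i})$ and projects to the $u_{j_i}$.
- For each such rule with head $p(u_{j_1},\dots,u_{j_k})$, the join of all $\mathrm{Copy}(r,u_{j_i},x_i)$, projected to $x_1,\dots,x_k$ and joined with $\mathrm{Tag}(p)$.
- For each rule $B(\bar x,y)\leftarrow A(\bar x),g(\bar x;y)$ with $k$ inputs, the join of $\mathrm{Tag}(A)$ and $\mathtt{GenOp}(g(x_1,\dots,x_k),x_{k+1})$, projected to $x_1,\dots,x_{k+1}$ and joined with $\mathrm{Tag}(B)$.

By induction on the iteration, in every model $\mathcal P$ stores only derivable facts and valuations that satisfy rule bodies. If $\mathit{copy}$ is the identity, it stores all derivable facts. So the instance terminates in every model of bounded fan-out iff $\mathcal C$ halts. ∎

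## 7 Conclusions and Future Work

For linear recursion, bounded generation can be verified before any model call, and the verdict covers every model with a constant limit on its outputs. With two recursive atoms per rule, no exact test exists. The proofs locate the difference. Linear derivations decompose into a hierarchy of bounded height, whereas branching derivations can nest counting arguments deeply enough to simulate counters.

We have not determined the complexity of the linear case. The results on SPARQL patterns assume exact matching, and similarity thresholds remain to be treated. It would also be useful to find nonlinear fragments in which the certificates of Section 4 remain exact.

## Appendix A: Proofs for Linear Programs

### A.1 Proof of Lemma 1

Define the *depth* of terms in a model inductively. Constants of $\Pi$ have depth $0$. If all inputs of a prompt have depth at most $r$, its outputs have depth at most $r+1$. Terms never reached have depth $\infty$. The *$r$-ball* is the substructure induced by the terms of depth at most $r$. Its size is bounded in terms of $\Pi$, $r$ and the fan-out.

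**(⇒)** Suppose $q$ is infinite in a model of bounded fan-out. Since balls are finite, for every $n\ge1$ some answer has depth at least $n$. Take its derivation and replace the non-constant terms by variables, node by node. A term keeps its variable if it occurs in the head, and otherwise receives a new one. This gives an expansion.

Let $f$ map each variable to its term and $\bot$ to itself. A tuple of labels corresponds to boundedly many prompts, so $f$ is a $K$-folding with $K$ independent of $n$. It carries the depth truncated at $n$, with value $0$ at $\bot$.

**(⇐)** Take an expansion with $f$ and $\lambda$ as stated. Color its vertices greedily with $w$ colors so that the vertices in each node have distinct colors. Send each variable $v$ to a non-constant term representing $(f(v),\mathrm{color}(v))$. This satisfies the inequalities. The images of the generative atoms form a finite model whose fan-out $K'$ is independent of $n$. The function $\lambda$ is well defined on its terms, with value $0$ on constants, and is at most the depth. So the model has an answer of depth at least $n$.

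We combine these models into one. Consider the isomorphism types of $r$-balls of finite models of fan-out $K'$ that have an answer of depth greater than $r$. Under truncation they form an infinite, finitely branching tree. König's lemma gives a chain $B_0\subseteq B_1\subseteq\cdots$ of induced substructures, where $B_r$ is the $r$-ball of such a model $M_r$ and also of $B_{r+1}$. Rename the terms of $M_r$ outside $B_r$ to be private to $M_r$. Let $M$ be the union of the $M_r$, embedded in $\mathbb D$.

Each $M_r$ contributes a private answer, so $q$ is infinite in $M$. A prompt with a private input is answered in at most one $M_r$. For any other prompt that has outputs, let $r$ be least such that $B_r$ contains its inputs. The models $M_s$ with $s<r$ do not answer it. Those with $s>r$ all answer it as $B_{r+1}$ does. Hence $M$ has fan-out $2K'$. ∎

### A.2 Proof of Lemma 2

Fix $K$ from Lemma 1 and $n\ge1$. For a $K$-folding $f$ of an expansion and a set $A$ of at most $w$ vertices, define a distance $\delta_A$ on labels inductively. Labels in $f(A)$ have distance $0$. If $\bar s\to y$ is an arc and all labels in $f(\bar s)$ have distance at most $r$, then $f(y)$ has distance at most $r+1$. Other labels have distance $\infty$. Write $\delta_A(v)$ for $\delta_A(f(v))$.

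The number of labels at distance at most $r$ is bounded by some $\beta(r)$ depending only on $\Pi$, $K$ and $r$. Put $R_{w^2+1}=0$ and, for $j=w^2,\dots,0$,
$$L_j=n\prod_{i=j+1}^{w^2}\big(\beta(R_i)+1\big),\qquad R_j=R_{j+1}+(2w+1)L_j.$$
By Lemma 1 and truncation, choose an expansion and a $K$-folding $f$ carrying a height function $\lambda\le L_0$ with $\lambda(\bot)=0$ and $\lambda(x)=L_0$.

*Step 1: the hierarchy.* A segment at *stage* $j$ comes with a set $A\ni\bot$ and a number $m\leq w$ such that:

- $A$ is contained in every interface of the segment;
- every inner interface has at most $m$ vertices with $\delta_A\le R_j$.

The expansion is at stage 1, with $A=\{\bot\}$ and $m=w$.

Let $u$ be a segment at stage $j$ with more than one node. Call an interface *eligible* if it is an end of $u$ or has exactly $m$ vertices with $\delta_A\le R_{j+1}$. Choose cuts greedily from the left end. The next cut is the first later eligible interface that shares only vertices of $A$ with the current cut, or the right end if there is none. This gives the *main split* $u=u_1\cdots u_N$. A vertex in more than two parts lies in two consecutive inner cuts, and hence in $A$.

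Split each $u_i$ once more, at the last eligible interface before its right end. The first piece, if nonempty, has a vertex outside $A$ in all its interfaces. For this piece, add the vertex to $A$ and reset $m$ to $w$. The second piece has no eligible inner interface. For it, keep $A$ and replace $m$ by $m-1$. Both pieces satisfy the conditions for stage $j+1$.

Each stage increases $|A|$, or keeps $A$ and decreases $m$. We have $1\le|A|\le w$. A segment with an inner interface has $m\ge1$, because that interface contains $\bot$. Thus there are at most $w^2$ stages of splitting, and the hierarchy has height at most $H$.

*Step 2: the functions.* For now we use functions into $[0,1]$. Such a function $\mu$ has *slope* $\varepsilon$ if $\mu(y)\le\varepsilon+\max\mu(\bar s)$ on each arc. The function $\lambda/L_0$ has slope $1/L_0$.

Consider the main split of $u$ at stage $j$. An eligible inner interface has no vertex with $\delta_A\in(R_{j+1},R_j]$. This range consists of $2w+1$ intervals $(\theta,\theta+L_j]$. One of them contains no value of $\delta_A$ at a port of $u$. Use that $\theta$ to define
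$$\rho_u=\min\{1,\max\{0,(\delta_A-\theta)/L_j\}\}.$$
This function has slope $1/L_j$ and satisfies (T1), with $1$ in place of $n$. The vertices with $\rho_u<1$ have at most $\beta(R_j)$ labels.

For each of the other splits, which have at most two parts, use the constant function $1$. Conditions (T1) and (T2) are then immediate.

*Step 3: enforcing (T2).* Process the main splits from the top down. Along each branch, every function has a set of *frozen* values, initially $\{0,1\}$. At a segment $u$ of stage $j$, do the following for each function $\mu$ introduced above its main split.

Add the values of $\mu$ on the ports of $u$ to the frozen set. This set now has at most $2+2wj\le\kappa$ elements. On $u$, the function $\mu$ is determined by $f$, a property that the modification below preserves. It therefore takes at most $\beta(R_j)$ values on $\{\rho_u<1\}$.

These values divide each interval $[a,b]$ between consecutive frozen values into at most $\beta(R_j)+1$ pieces. Let $\varphi$ map a longest piece linearly onto $[a,b]$, with value $a$ before the piece and $b$ after it. Then $\varphi$ is nondecreasing and $(\beta(R_j)+1)$-Lipschitz. It fixes all frozen values, and it sends the values of $\mu$ on $\{\rho_u<1\}$ to frozen values. Replace $\mu$ by $\varphi\circ\mu$ on $u$.

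The ports of $u$ keep their values, so $\mu$ remains well defined outside $u$. Condition (T2) now holds at this split. Later modifications fix the frozen values, including $0$ and $1$. They preserve (T1), can only shrink $\{\rho_u<1\}$, and leave the values of $\mu$ on that set unchanged.

Each arc is affected at most once per stage. By the choice of the $L_j$, every final function has slope $1/n$. Replacing each function $\mu$ by $\lfloor n\mu\rfloor$ gives an $n$-certificate. ∎

### A.3 Proof of Lemma 3

A *mask* is a partial function from $\{1,\dots,d\}$ to $\mathbb N$. A *$(d,b)$-profile* consists of:

- a *boundary*, namely the first head of a segment and the intensional body atom of its last node, if any, up to joint renaming of variables;
- a vector in $\mathbb N^d$ for each port;
- a list of at most $b$ masks.

A pair $(u,\lambda)$ *has* the profile if it has this boundary and these port values, and every vector $\lambda(v)$ extends one of the masks. The profile is *$K$-realizable* if some pair that has it admits a $K$-folding carrying its height function.

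**Claim.** *For all $h,d,b$ there are $K$ and $n_0$ such that every $(d,b)$-profile of an $(h,n)$-tame pair with $n\ge n_0$ is $K$-realizable.*

Apply the claim to certificates, with $h=H$, $d=b=1$ and the empty mask. Lemma 1 then shows that $q$ is unsafe.

We prove the claim by induction on $h$. For a single node, the identity is a $w$-folding. Otherwise take $u=u_1\cdots u_N$ and $\rho$ from Definition 6, and let $\mathfrak m$ be the list of masks.

*Step 1: profiles of the parts.* Put $Z=\{\lambda(v):\rho(v)<n\}$. By (T2), $|Z|\le\kappa^d$, and every vector in $Z$ extends a mask in $\mathfrak m$. Form a list of masks in dimension $d+1$ from:

- each mask in $\mathfrak m$, extended by the value $n$ in the last coordinate;
- each vector in $Z$, with the last coordinate undefined.

With this list, $(u_i,(\lambda,\rho))$ has a $(d+1,b+\kappa^d)$-profile $p_i$. By induction, there is a $K'$ such that all $p_i$ are $K'$-realizable when $n$ is large enough.

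*Step 2: boundedly many replacements.* A *shape* records a boundary, the domains of the masks and, for each coordinate, an ordering of the places where the profile gives a number. The ordering must list these numbers in nondecreasing order. There are finitely many shapes. Within a shape, a profile is determined by its *gap vector*, which gives the first number and the successive differences in each coordinate.

Suppose one gap vector is at most another, entry by entry. Then nondecreasing 1-Lipschitz maps $\mathbb N\to\mathbb N$, one per coordinate, send the numbers of the larger profile to those of the smaller. Composing a height function with these maps turns a realization of the larger profile into one of the smaller, with the same segment and folding.

The $K'$-realizable gap vectors of each shape therefore form a downward closed set. By Dickson's lemma, this set is a finite union of *boxes*, that is, products whose factors are $\mathbb N$ or finite initial intervals. Fix such a union for each shape. Choose $n_0$ above the inductive threshold and above the endpoints of all finite factors. These choices depend only on $\Pi,h,d,b$.

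Classify the $p_i$ by a shape, a box containing the gap vector, and which numbers in the last coordinate are $0$ and which are $n$. By (T1), no other number occurs in that coordinate. The number of classes is bounded independently of $u$, $n$ and $N$.

For each class $\tau$, take the entrywise maximum of its gap vectors. It lies in the box. The gaps of the last coordinate have a single nonzero entry $n\ge n_0$, so the corresponding factor of the box is $\mathbb N$. Replace this entry by $N+1$. The resulting profile is still $K'$-realizable. Fix a realization with segment $u_\tau$, height function $(\lambda_\tau,\rho_\tau)$ and folding $f_\tau$. For each $i$ in the class, let $\varphi_i$ be the tuple of 1-Lipschitz maps that sends the first $d$ coordinates of this profile to those of $p_i$.

*Step 3: the new segment.* Replace each $u_i$ by a copy of $u_\tau$, where $\tau$ is its class. Keep the ports of $u_i$ and make all other variables new. On copy $i$, put
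$$\lambda'=\varphi_i\circ\lambda_\tau,\qquad \rho'=\rho_\tau.$$
On ports, $\lambda'=\lambda$, and $\rho'$ is $0$ or $N+1$ according as $\rho$ is $0$ or $n$. Both are thus well-defined height functions on the new segment $u'$.

By the masks of Step 1, each vertex $v$ has $\lambda'(v)\in Z$, or has $\rho'(v)=N+1$ with $\lambda'(v)$ extending a mask in $\mathfrak m$. In particular, $(u',\lambda')$ has the required profile.

*Step 4: the folding.* Define labels of three disjoint kinds:

$$
f'(v)=
\begin{cases}
v & \text{if $v$ is a port of a copy and }\rho'(v)=N+1,\\
\lambda'(v) & \text{if $v$ is a port of a copy and }\rho'(v)=0,\\
\big(\tau,\ f_\tau(v),\ \min\{i,\rho'(v)\},\ \lambda'(v)\big) & \text{if $v$ is any other vertex of copy $i$, of class }\tau.
\end{cases}
$$

Clearly $f'$ carries $\lambda'$. Fix a tuple $\bar a$ of labels, and consider an arc $\bar s\to y$ in some copy $i$ with $f'(\bar s)=\bar a$.

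There are boundedly many choices for the class $\tau$. There are boundedly many choices for which vertices of the arc are ports of $u_\tau$, and which ports they are. These choices and $\bar a$ determine $f_\tau(\bar s)$. There are then at most $K'$ choices for $f_\tau(y)$. Fix all these choices. They determine $\rho'$ on the vertices of the arc. Put $r=\max\rho'(\bar s)$.

- **Case $i\le r$.** Consider an input with $\rho'=r\ge1$. If it is not a port, its label contains $i$. If it is a port, its label is the vertex itself, which lies in at most two copies by (T1). So there are at most two choices for $i$, and each determines $f'(y)$.
- **Case $i>r$.** Then $\rho'(y)\le r+1\le i\le N$. Hence $\lambda'(y)\in Z$ and $\min\{i,\rho'(y)\}=\rho'(y)$. So there are at most $|Z|$ choices for $f'(y)$.

Thus $f'$ is a $K$-folding for a $K$ depending only on $\Pi,h,d,b$. ∎

## Appendix B: Proofs for Nonlinear Programs

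### B.1 Proof of Lemma 4

Fewer than $K^{T+1}$ terms lie within distance $T$ of a given term.

**(a)** The walk in the rule for $P^\downarrow$ has more than $t_{i+1}=K^{t_i+1}$ distinct vertices. One of them, $y$, is therefore at distance more than $t_i$ from $v$. The derivation contains $P(v,y)$.

**(b)** Fix a derivation tree. Every walk from $a$ to $b$ has at least $t_0$ distinct vertices. Consider a fact $W(p,v,z,s,e)$ in the tree, with these parameters $a,b$ and with $|(s,e)|\ge D\ge1$. We show that its subtree contains a fact $L(p,v,z^*)$ with $|(v,z^*)|\ge KD$.

At each use of (4), fix $t_0$ positions of the walk that have distinct values $y$. Descend at random by choosing one of them uniformly and passing to its $W$-fact. Stop at the first use of (3), which gives a fact $L(p,v,z^*)$.

A descent with $k$ choices has probability $t_0^{-k}$. We have $k\ge D$, because $s$ advances by one edge per choice and must reach $e$. The descent is determined by its sequence $y_1,\dots,y_k$. Each new value $z'$ has edges to the chosen $y$ and to the previous $z$. Hence a given final term $z^*$ is compatible with at most $K^{2k}$ sequences of length $k$. Its total probability is at most
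$$\sum_{k\ge D}\left(\frac{K^2}{t_0}\right)^k=\sum_{k\ge D}K^{-2Kk}\le 2K^{-2KD}.$$
So at least $K^{2KD}/2\ge K^{KD+1}$ distinct terms occur as $z^*$. One of them is at distance more than $KD$ from $v$.

Start from $L(a,a,b)$ with $D=t_i$, and apply this observation at each use of (2). The first argument of $L$ advances by one edge each time, and must reach $b$ before (1) applies. This takes at least $t_i$ steps. We arrive at a fact $P(\mathbf x')$ with $|\mathbf x'|\ge K^{t_i}t_i\ge t_{i+1}$. ∎

### B.2 Proof of Lemma 5

In the pair model, any nonempty set of at most $2^k$ terms lies within distance $k$ of one term, namely a balanced pairing of its elements. Use shortest walks throughout.

For (a), apply this fact to the at most $T+1$ vertices of the walk from $a$ to $b$.

For (b), consider a use of (2) with $|(s,e)|\le D'$. Take $z=o$, and take $z'$ to be the pair $\langle z,y\rangle$ at every use of (4). At most $(T+1)^{D'}\le2^{TD'}$ terms reach (3). Choose $v$ so that all of them lie within distance $TD'$ of it. After at most $T$ uses of (2), rule (1) requires $P$ only at distances at most $T^{T+1}\le 2^{T^2}$.

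A branch has at most $D$ uses of (2). Each is followed by at most $D$ uses of (4), and each of those contains a walk of length at most $D$. This gives the height bound. ∎

### B.3 Proof of Lemma 6

A *lossy run* of the token machine may take the zero branch of any test, discarding the contents of the tested counter. Even in a lossy run, a round that starts with $B$ tokens has at most $3B+5$ instructions. Collecting the tokens takes at most $B+3$. Each simulated step takes two and removes a token from the reservoir. At most two more end the round.

Suppose $\mathcal C$ halts after $m$ steps. A round that starts with more than $2m$ tokens and discards none simulates $\mathcal C$ exactly, so it cannot reach a creation. Hence a lossy run never holds more than $B=2m+1$ tokens.

Fix a model of bounded fan-out and the corresponding numbers $t_i$ of Lemma 4. Choose $i_0$ with $t_{i_0}>\mathrm{tow}(20)$, and put $c=i_0+4(3B+5)$. Suppose that some fact $\mathit{Start}(\mathbf x)$ has $|\mathbf x|\ge t_c$. Among all such facts, take a derivation of least height. Its root cannot use $\mathit{Near}(\mathbf x)$.

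We descend through its $\mathit{Run}$-facts while constructing a lossy run. We maintain
$$|\mathbf r_j|\ge t_{c-2n_j}\quad(1\le j\le4),\qquad |\mathbf t|\ge t_{c-4k},$$
where $n_j$ is the value of counter $j$ and $k$ is the number of tests in the current round. The invariant holds initially, and all indices are at least $i_0$. In particular, $\mathit{Near}(\mathbf t)$ is false, so the next rule is (5), (6) or (7).

Rule (5) corresponds to a possibly lossy zero branch, and rule (7) to a creation. If rule (6) were used with $n_i=0$, then $\mathit{Start}(\mathbf r_i)$ would have $|\mathbf r_i|\ge t_c$ and a lower derivation. So rule (6) corresponds to a legal move. In each case, repeated use of Lemma 4 gives a lower $\mathit{Run}$-fact that satisfies the invariant for the next configuration.

The descent never ends, which is impossible in a finite derivation. Thus $\mathit{Start}(\mathbf x)$ implies $|\mathbf x|<t_c$. ∎

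### B.4 Proof of Lemma 7

We use induction on $c$. For $c\le20$, use $\mathit{Near}$. Let $c>20$ and $B=\lceil c/4\rceil$.

Since $\mathcal C$ does not halt, the exact run of the token machine has rounds with $0,1,2,\dots$ tokens. The round with $B$ tokens empties the reservoir, so it has at least $B$ tests. Follow the run until some round has executed $B$ tests. Up to that point there are at most $B$ tokens and at most $B(B+1)$ instructions.

Attach distance bounds to $\mathbf x$, $\mathbf t$ and the $\mathbf r_j$ along this run. Initially all are $\mathrm{tow}(c)$. An application of $\downarrow$ changes a bound $T$ to $\lceil\log_2(T+1)\rceil$, and an application of $\uparrow$ changes it to $2^{T^2}$. Assigning $\mathbf x$ to an argument restores the bound $\mathrm{tow}(c)$.

*The timer.* At the end, $\mathbf t$ has undergone $4B\ge c$ applications of $\downarrow$ since it was last assigned. By (8), and since $\downarrow$ keeps a bound of at most $2$ within $2$, its bound is at most $2$.

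*The counters.* Let $\exp^i$ be the $i$-fold iterate of $\eta\mapsto2^\eta$. For $i\ge2$ and $\eta\in\mathbb N$, a bound $T\le\exp^i(\eta)$ satisfies
$$\lceil\log_2(T+1)\rceil\le\exp^{i-1}(\eta+1),\qquad 2^{T^2}\le\exp^{i+1}(\eta+1).$$
Put $\theta=\mathrm{tow}(B)$, so that $\mathrm{tow}(c)=\exp^{c-B}(\theta)$. If counter $j$ has value $n_j$, and $k$ operators have been applied to $\mathbf r_j$ since it was last assigned, its bound is therefore at most
$$\exp^{c-B-2n_j}(\theta+k).$$
All heights that occur are at least $c-3B\ge2$. Moreover $k\le2B(B+1)\le\theta$, so $\theta+k\le2^\theta$. Hence the bound on $\mathbf r_j$ is at most $\mathrm{tow}(c-2n_j+1)$.

Whenever the run uses (6), we have $n_i\ge1$. The bound on $\mathbf r_i$ is then at most $\mathrm{tow}(c-1)$, and $\mathit{Start}(\mathbf r_i)$ holds by induction.

At the end of the run, $\mathit{Run}$ holds for all arguments within their bounds, by $\mathit{Near}(\mathbf t)$. Lemma 5 propagates this statement backwards along the run. At its beginning we obtain $\mathit{Start}(\mathbf x)$ whenever $|\mathbf x|\le\mathrm{tow}(c)$.

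*Size.* All bounds are at most $D=\mathrm{tow}(c+1)$. A branch has at most $c$ nested $\mathit{Start}$-facts, each followed by $O(c^2)$ operators. By Lemma 5, the derivation has height $O(c^3D^3)$. Its branching is bounded by an absolute constant. Its size is therefore $2^{O(D^4)}$, which is $O(2^{2^D})=O(\mathrm{tow}(c+3))$. ∎
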